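# The price of active constraints for cyclic coordinate descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the asymptotic rate of coordinate descent can deteriorate when constraints are imposed on a given cost function. The deterioration is measured by the factor by which the gap between the rate and one shrinks. For the cyclic method with $n$ blocks in dimension $m$, we show that the worst-case factor is of order $n\,m^{1-2/n}$, uniformly over $2\le n\le m$. For scalar coordinates it is $(1+o(1))\,m^2/(2\pi^2)$. The lower bounds need only a quadratic cost and one active bound constraint. The upper bounds hold in every product of closed convex sets, with or without strict complementarity.

## 1 Introduction

Near a regular solution in a polyhedron, coordinate descent runs in a reduced space. Bilenne [1] expressed its asymptotic rate through the restrictions of the Hessian and of the scaling to that space (see also [2, 3]). Restricting a positive definite form to a subspace can only improve its conditioning, so one may expect active constraints to do no harm. In this work we ask how much worse the constrained rate can be than the rate of the same algorithm without constraints.

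For synchronous and random implementations the expectation is essentially correct (Remark 2). For the cyclic implementation, Gladin and Ibodova [4, Theorem 2] and Park [5, Theorem 5.2] recently proved that separable constraints never worsen the worst-case contraction of a positive definite quadratic cost over one sweep. We show that the asymptotic rate behaves differently. The largest possible loss is bounded for two blocks, grows like $m^{1/3}$ for three blocks in dimension $m$, and is asymptotic to $m^2/(2\pi^2)$ for scalar coordinates. We know of no earlier determination of this loss.

*Outline —* Section 2 formulates the algorithm and states the main result. Section 3 derives a rate valid for all feasible sets and compares it with the unconstrained rate. Section 4 constructs matching examples. Auxiliary results are proved in the Appendix.

*Notation —* Superscripts on vectors are iteration indices, $v^*$ is the conjugate transpose, $\mathrm i=\sqrt{-1}$, and $\mathbf 1$ is the vector of ones. We write $\|v\|_Q^2=v^*Qv$. The spectral radius of a matrix $F$ is $\rho(F)$, its singular values are $\sigma_1(F)\ge\sigma_2(F)\ge\cdots$, and its numerical range is $W(F)=\{v^*Fv:\|v\|=1\}$. We denote by $\Sigma_\alpha$ the closed sector $|\arg z|\le\alpha\pi/2$, including $0$.

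## 2 The cyclic algorithm

### 2.1 Formulation

**Problem 1.** *Minimize a convex, continuously differentiable function $f$ over $X=X_1\times\dots\times X_n$, where each $X_i\subset\mathbb R^{m_i}$ is closed and convex, $m_i\ge1$, and $m_1+\dots+m_n=m$.*

**Algorithm 1 (Cyclic scaled gradient projection).** *Let $x^0\in X$. For $k\ge1$ and $i=1,\dots,n$, set $x^{k,i}=(x_1^k,\dots,x_{i-1}^k,x_i^{k-1},\dots,x_n^{k-1})$ and*
$$x_i^k=\arg\min_{y\in X_i}\ \nabla_if(x^{k,i})^\top(y-x_i^{k-1})+\tfrac12\|y-x_i^{k-1}\|^2_{T_i(x^{k,i})^{-1}},\tag{1}$$
*where the scaling matrices $T_i(\cdot)$ are symmetric positive definite.*

This is the cyclic algorithm of [1] in the regime where the line search returns unit steps.

**Assumption 1.** *Problem 1 has a solution $x^\star$ near which $f$ is twice continuously differentiable, and $H=\nabla^2f(x^\star)\succ0$. The scalings are continuous at $x^\star$, and $T=\mathrm{diag}(T_1(x^\star),\dots,T_n(x^\star))$ satisfies $2T^{-1}\succ D$, where $D$ is the block diagonal part of $H$.*

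Write $H=D-L-L^\top$ with $L$ strictly block lower triangular, and set
$$M=T^{-1}-L,\qquad N=M-H,\qquad S=M^{-1}N,\qquad \Delta=2T^{-1}-D.$$
The symmetric part of $M+N$ is $\Delta$. The matrix $S$ describes one sweep when no constraint is active, and we call $\rho=\rho(S)$ the *free rate*.

The comparison of rates is made under a further assumption. It covers Newton scaling $T=D^{-1}$, for which $S$ is the block Gauss–Seidel matrix, as well as step sizes given by block Lipschitz constants.

**Assumption 2 (No over-relaxation).** $T^{-1}\succeq D$.

### 2.2 Descent in polyhedral sets

If $X$ is a polyhedron and strict complementarity holds, the iteration is eventually governed by the analogue of $S$ built from $E^\top HE$ and $E^\top T^{-1}E$, where $E$ is a block diagonal basis of the reduced space [1]. For bound constraints, this amounts to passing to principal submatrices.

*Terminology —* The *rate* of a sequence converging to $x^\star$ is $r=\limsup_k\|x^k-x^\star\|^{1/k}$. Its *slowdown* is $(1-\rho)/(1-r)$. The *price of active constraints* $\Pi(n,m)$ is the supremum of the slowdown over all instances with $n$ blocks in dimension $m$ that satisfy Assumptions 1 and 2, and over all sequences of Algorithm 1 that converge to $x^\star$.

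**Proposition 1 (Price of active constraints).** *There is an absolute constant $c>0$ such that*
$$c\,n\,m^{1-2/n}\le\Pi(n,m)\le8\,n\,m^{1-2/n},\qquad 2\le n\le m.$$
*For scalar coordinates,*
$$\Pi(m,m)=(1+o(1))\,\frac{m^2}{2\pi^2}\qquad(m\to\infty).$$
*Both lower bounds hold for quadratic costs with Newton scaling and a single bound constraint, at which strict complementarity holds.*

The upper bounds follow from Propositions 2–4, and the lower bounds from Propositions 5 and 6. We do not determine the leading constant when $n<m$.

## 3 Asymptotic convergence rates

### 3.1 A rate valid for all feasible sets

Consider the numerical radius of the pencil $(N,M)$,
$$\omega=\max_{v\in\mathbb C^m\setminus\{0\}}\frac{|v^*Nv|}{|v^*Mv|}.$$
For $v$ normalized by $v^*\Delta v=1$, let $h=v^*Hv>0$ and $\kappa=2\,\mathrm{Im}\,v^*Mv$. Then
$$v^*Mv=\tfrac12(1+h+\mathrm i\kappa),\qquad v^*Nv=\tfrac12(1-h+\mathrm i\kappa).\tag{2}$$
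Hence $\omega<1$. Taking for $v$ an eigenvector of $S$ gives $\rho\le\omega$.

The next result allows the iterates to change faces forever. Its proof uses the weighted off-by-one inequality of Lessard, Recht and Packard [6], a multiplier of Popov type from absolute stability theory.

**Proposition 2 (Rate under arbitrary constraints).** *Under Assumption 1, every sequence of Algorithm 1 that converges to $x^\star$ has rate $r\le\omega$.*

*Proof.* Fix $t\in(\omega,1)$. Let $e^k=x^k-x^\star$ and $\psi^k=\nabla f(x^\star)^\top e^k\ge0$. By Taylor's theorem, the vectors $\nabla_if(x^{k,i})+T_i(x^{k,i})^{-1}(e^k_i-e_i^{k-1})$ are the blocks of
$$\nabla f(x^\star)+Me^k-Ne^{k-1}-w^k,\qquad w^k=o(\|e^k\|+\|e^{k-1}\|).$$
Test the optimality conditions of (1) at the feasible point $x^\star+t^2e^{k-1}$ and sum over the blocks. This gives
$$(e^k-t^2e^{k-1})^\top(Me^k-Ne^{k-1})\le t^2\psi^{k-1}-\psi^k+(e^k-t^2e^{k-1})^\top w^k.\tag{3}$$

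Fix $J\geq1$. Put $y^k=t^{-k}e^k$ for $k\le J$ and $y^k=(S/t)^{k-J}y^J$ for $k>J$. This sequence is square summable because $t>\rho$. Define
$$\Theta=\sum_{k\ge1}(y^k-ty^{k-1})^\top(My^k-t^{-1}Ny^{k-1}).$$
The terms with $k>J$ vanish. Multiplying (3) by $t^{-2k}$ and summing, we obtain
$$\Theta\le\psi^0+\sum_{k=1}^Jt^{-2k}(e^k-t^2e^{k-1})^\top w^k.\tag{4}$$
On the other hand, with $Q=tM+t^{-1}N^\top$,
$$\Theta=\sum_{k\ge0}\|y^k\|_\Delta^2-\sum_{k\ge1}(y^{k-1})^\top Qy^k-(e^0)^\top Me^0.\tag{5}$$

Let $v^*\Delta v=1$, $a=v^*Mv$ and $b=v^*Nv$. By (2), $a+\bar b=1$ and $|a|\ge\frac12$. Therefore
$$1-|v^*Qv|^2=|a+\bar b|^2-|ta+t^{-1}\bar b|^2=(1-t^2)\big(|a|^2-t^{-2}|b|^2\big)\ge2\delta,$$
where $\delta=\frac18(1-t^2)(1-\omega^2/t^2)>0$. It follows that $|v^*Qv|\le(1-\delta)\|v\|_\Delta^2$ for all complex $v$. With $Y(s)=\sum_ky^ke^{\mathrm iks}$, Parseval's identity yields
$$\Big|\sum_{k\ge1}(y^{k-1})^\top Qy^k\Big|\le\frac1{2\pi}\int_0^{2\pi}|Y(s)^*QY(s)|\,ds\le(1-\delta)\sum_{k\ge0}\|y^k\|_\Delta^2.\tag{6}$$

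After discarding finitely many iterates, independently of $J$, the sum in (4) is at most $\frac\delta2\sum_{k\le J}\|y^k\|_\Delta^2$. Then (4)–(6) give
$$\frac\delta2\sum_{k=0}^Jt^{-2k}\|e^k\|_\Delta^2\le\psi^0+(e^0)^\top Me^0$$
for all $J$. Hence $r\le t$, and we let $t\downarrow\omega$. ∎

**Remark 1 (One-sweep bounds).** For quadratic costs, the results of [4, 5] give $r\le\|S\|_H$, the energy norm of $S$. From $H-S^\top HS=HM^{-\top}\Delta M^{-1}H$ and (2),
$$\frac1{1-\|S\|_H^2}=\max_v\frac{\|M^\top v\|^2_{\Delta^{-1}}}{v^*Hv},\qquad\frac1{1-\omega^2}=\max_v\frac{|v^*Mv|^2}{(v^*\Delta v)(v^*Hv)}.$$
By the Cauchy–Schwarz inequality, $\omega\le\|S\|_H$. So Proposition 2 is at least as strong as a bound on the rate.

**Remark 2 (Synchronous and random implementations).** When $n=1$, the matrices $M$ and $N$ are symmetric and $\omega=\rho$. We recover the familiar fact that constraints do not slow down scaled gradient projection. This covers the synchronous algorithms of [1, Section 3.1].

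For uniform random sampling with Newton scaling and a quadratic cost, let $\lambda=\lambda_{\min}(D^{-1}H)\le1$. With constraints, the root-mean-square rate per step is at most $1-\lambda/(n(1+\lambda))$ by [7, Theorem 5]. Without constraints it is at least $1-\lambda/n$, as the recursion for the mean shows. The slowdown is thus at most $2$.

### 3.2 Comparison with the free rate

Assumptions 1 and 2 are in force for the rest of Section 3. Set
$$\hat S=H^{1/2}SH^{-1/2},\qquad A=H^{-1/2}(M+N)H^{-1/2}=2(I-\hat S)^{-1}-I.$$
For $v$ normalized as in (2), the number $z=(1+\mathrm i\kappa)/h$ belongs to $W(A)$, and
$$\tau(v):=\Big(1-\Big|\frac{v^*Nv}{v^*Mv}\Big|^2\Big)^{-1}=\frac14\Big(2+h+\frac1h+\frac{\kappa^2}h\Big),\qquad\frac1{1-\omega}\le2\max_v\tau(v).\tag{7}$$

Let $u_i$ be the image under $H^{1/2}$ of the $i$th block of $v$, padded with zeros. Then
$$\sum_i\|u_i\|^2=v^*Dv\le1,\qquad\Big\|\sum_iu_i\Big\|^2=h,\qquad\kappa=2\,\mathrm{Im}\sum_{j<i}u_i^*u_j.$$
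The Cauchy–Schwarz inequality and Lemma 1(b) of the Appendix give
$$h\le n,\qquad|\kappa|\le n-1,\qquad|\kappa|\le\tfrac1\pi\big(\sqrt n+\sqrt h\big)^2.\tag{8}$$
Since $1/h=\mathrm{Re}\,z$ and $\kappa^2/h=|\kappa|\,|\mathrm{Im}\,z|$, we find
$$\tau(v)\le\tfrac14(n+2+n|z|).\tag{9}$$

The exponent $1-2/n$ comes from the angle of a sector that contains the numerical range of a product of projections. Such numerical ranges are described in [8]; we derive the inclusion that we need.

**Proposition 3 (Upper bound for $n$ blocks).** *For $2\le n\le m$, we have $(1-\rho)/(1-\omega)\le8\,n\,m^{1-2/n}$.*

*Proof.* Let $\alpha=1-2/n$. Composing the block updates gives $\hat S=G_n\cdots G_1$, where
$$G_i=I-H^{1/2}\,\mathrm{diag}(0,\dots,T_i(x^\star),\dots,0)\,H^{1/2}.$$
Assumption 2 implies $0\preceq G_i\preceq I$. We claim that
$$B=I-G_n^{1/2}G_{n-1}\cdots G_1G_n^{1/2}$$
satisfies $W(B)\subset\Sigma_\alpha$.

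For $y=G_n^{1/2}x$ we have $x^*Bx=\|x\|^2-\|y\|^2+y^*(I-G_{n-1}\cdots G_1)y$. It is thus enough to show that the last term lies in $\Sigma_\alpha$. Each $G_i$ is a convex combination of orthogonal projections, so we may assume that $G_1,\dots,G_{n-1}$ are orthogonal projections.

Let $y_0=y$, and let $y_i=G_iy_{i-1}$ and $u_i=y_{i-1}-y_i$ for $i<n$. Close the polygon with $u_n=y_{n-1}-y_0$. Since $y_i^*u_i=0$ for $i<n$,
$$y^*(I-G_{n-1}\cdots G_1)y=\sum_{i<n}(y_0-y_i)^*u_i=\sum_{1\le j\le i\le n}u_j^*u_i.$$
This number lies in $\Sigma_\alpha$ by Lemma 1(a), because $\cot(\pi/n)=\tan(\alpha\pi/2)$. The claim follows.

The matrices $B$ and $I-\hat S$ have the same eigenvalues, all of modulus at least $1-\rho$. Also $W(B^{-1})\subset\Sigma_\alpha$, so Lemma 2 gives $\|B^{-1}\|\le5(m+1)^\alpha/(1-\rho)$. The identity
$$(I-\hat S)^{-1}=I+G_n^{1/2}B^{-1}G_n^{1/2}G_{n-1}\cdots G_1$$
yields $\|A\|\le1+2\|B^{-1}\|$. By (7) and (9),
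$$\frac{1-\rho}{1-\omega}\le n+1+5n(m+1)^\alpha\le8nm^\alpha,$$
where we used $(1+1/m)^\alpha\le1+\alpha/n\le9/8$. ∎

### 3.3 Many blocks

The sharp constant comes from two isoperimetric inequalities, each contributing $1/\pi$, and from a determinant bound, which contributes $1/2$.

**Proposition 4 (Upper bound for many blocks).** *As $n\to\infty$, uniformly over $m\ge n$ and over all instances,*
$$\frac{1-\rho}{1-\omega}\le(1+o(1))\,\frac{nm}{2\pi^2}.$$

*Proof.* Let $\theta=2/(1-\rho)$. The eigenvalues $\mu_j$ of $A$ have the form $(1+\lambda)/(1-\lambda)$ with $\lambda$ an eigenvalue of $S$, so $|\mu_j|\le\theta$.

Pass to an orthonormal basis in which $A$ is upper triangular. The Hermitian part $R$ of $A$ is positive definite and has diagonal entries $\mathrm{Re}\,\mu_j$. Write $R=\Lambda\Gamma\Lambda$, where $\Lambda=\mathrm{diag}(\sqrt{\mathrm{Re}\,\mu_j})$ and $\Gamma\succ0$ has unit diagonal. Since $\det M=\det T^{-1}\le\det\Delta$,
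$$\det\Gamma\ge\frac{\det R}{|\det A|}=\frac{\det\Delta}{\det M\,|\det(I+S)|}\ge2^{-m}.$$

Split $\Gamma=\Gamma_1+\Gamma_2$ spectrally, with $\Gamma_1$ carrying the $q=\lceil\sqrt m\rceil$ largest eigenvalues, and write $\mathrm{tr}\,\Gamma_1=sm$. The arithmetic–geometric mean inequality gives
$$2^{-m}\le\Big(\frac mq\Big)^q\Big(\frac{(1-s)m}{m-q}\Big)^{m-q},$$
whence $s\le\frac12+o(1)$. The eigenvalues of $\Gamma_2$ are at most $m/q$, so its Frobenius norm is at most $m/\sqrt q=o(m)$.

Let $z=x^*Ax$ with $\|x\|=1$, and let $y=\Lambda x$, so that $\|y\|^2\le\theta$. By triangularity,
$$\mathrm{Re}\,z=y^*\Gamma y,\qquad\mathrm{Im}\,z=\sum_j|x_j|^2\,\mathrm{Im}\,\mu_j+2\,\mathrm{Im}\sum_{i<j}\bar y_i\Gamma_{ij}y_j.$$
In particular, $\mathrm{Re}\,z\le m\theta$ and $|\mathrm{Im}\,z|\le2m\theta$.

The contribution of $\Gamma_2$ to the last sum is $o(m\theta)$, by the bound on its Frobenius norm. For $\Gamma_1$, let $u_j$ be $y_j$ times the $j$th column of $\Gamma_1^{1/2}$. Then $\sum_j\|u_j\|\le\sqrt{sm\theta}$ and $\|\sum_ju_j\|^2\le\mathrm{Re}\,z$. Lemma 1(b) gives
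$$|\mathrm{Im}\,z|\le\tfrac1\pi\big(\sqrt{sm\theta}+\sqrt{\mathrm{Re}\,z}\big)^2+o(m\theta).\tag{10}$$

Now take $z=(1+\mathrm i\kappa)/h$ as in (7). We have $2+h+1/h=o(nm\theta)$, and we bound $\kappa^2/h$ in three cases.

- If $h\ge\sqrt n$, then $\kappa^2/h\le n^{3/2}=o(nm\theta)$ by (8).
- If $\mathrm{Re}\,z\ge m\theta/\sqrt n$, then $\kappa^2/h=(\mathrm{Im}\,z)^2/\mathrm{Re}\,z\le4\sqrt n\,m\theta=o(nm\theta)$.
- Otherwise, (8) and (10) give $\kappa^2/h=|\kappa|\,|\mathrm{Im}\,z|\le(1+o(1))\,\dfrac n\pi\cdot\dfrac{m\theta}{2\pi}$.

By (7), $1/(1-\omega)\le(1+o(1))\,nm\theta/(4\pi^2)$, which is the claim. ∎

## 4 Slowdown by a single constraint

Let $H\succ0$, and let $a$ be the last canonical basis vector of $\mathbb R^m$. Consider, with Newton scaling, the problem
$$\min\big\{\tfrac12x^\top Hx+a^\top x\ :\ a^\top x\ge0\big\}.\tag{11}$$
Its solution is $0$, and the multiplier of the constraint is $1$. Let $H'$ be $H$ without its last row and column, and let $\rho'$ be the spectral radius of the block Gauss–Seidel matrix of $H'$.

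Start near $0$ on the hyperplane $a^\top x=0$. The Gauss–Seidel iterates for $H'$ decrease $x^\top Hx$, so they remain in a region where $a^\top\nabla f>0$. They therefore satisfy the optimality conditions of (1) and coincide with the iterates of Algorithm 1. A suitable starting point gives $r=\rho'$, so that
$$\Pi(n,m)\ge\frac{1-\rho}{1-\rho'}.$$

### 4.1 Scalar coordinates

The matrices $\mathbf 1\mathbf 1^\top+\epsilon I$ are known to be slow for cyclic descent, by the work of Sun and Ye [9] and of Lee and Wright [10]. We observe that they are the reduced Hessians of problems with a much better free rate.

**Proposition 5 (Lower bound for scalar coordinates).** *Let $n=m\ge3$ and $H=\mathbf 1\mathbf 1^\top+\epsilon\,\mathrm{diag}(1,\dots,1,0)$ in (11). Then $\rho=1/(1+\epsilon)$ and*
$$\lim_{\epsilon\downarrow0}\frac{1-\rho}{1-\rho'}=\frac1{2\sin^2(\pi/(m-1))}.$$

*Proof.* Consider the free sweep $x^+=Sx$. The last update makes the sum of the coordinates zero, so the range of $S$ lies in $\mathbf 1^\perp$.

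Let $x\in\mathbf 1^\perp$. After update $i<m$, the sum of the coordinates equals $-\epsilon x_i^+$. Subtracting two consecutive sums gives
$$(1+\epsilon)x_i^+=x_i+\epsilon x_{i-1}^+,\qquad x_0^+=0.$$
In the coordinates $x_1,\dots,x_{m-1}$, the restriction of $S$ to $\mathbf 1^\perp$ is thus triangular with diagonal entries $1/(1+\epsilon)$.

Next, $H'=\mathbf 1\mathbf 1^\top+\epsilon I$ has order $p=m-1$, and $\epsilon H'^{-1}\to VV^\top$, where the columns of $V$ form an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^p$. By Lemma 1(a), the matrix $F$ of Lemma 3 has symmetric part $\frac12I$ and eigenvalues $(1-e^{-2\pi\mathrm il/p})^{-1}$ for $1\le l<p$. Hence $(1-\rho')/\epsilon\to1-\cos(2\pi/p)=2\sin^2(\pi/p)$. ∎

**Remark 3.** In this example $S$ has a Jordan block of order $m-1$, and the free rate takes effect only after a transient. The constraint replaces this block by slowly damped oscillating modes. This is consistent with [4, 5], since the worst-case contraction over one sweep also accounts for the transient.

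### 4.2 Block coordinates

We now prescribe the slow part of the free iteration. It will be a fractional summation operator, whose eigenvalues all equal $1$ but whose numerical range is large.

**Proposition 6 (Lower bound for $n$ blocks).** *There is an absolute constant $c>0$ such that, for all $2\le n\le m$, some problem (11) with $n$ blocks satisfies $(1-\rho)/(1-\rho')\ge c\,n\,m^{1-2/n}$.*

*Proof.* For $n=2$, take $H=I$. For $n\ge3$ and $m<100n$, take the example of Proposition 5 in dimension $n$ and add $m-n$ decoupled coordinates to the first block. The slowdown then tends to a limit of at least $(n-1)^2/(2\pi^2)$, which suffices.

Assume now that $n\ge3$ and $m\ge100n$. Let $\alpha=1-2/n$ and $d=2\lfloor(m-1)/(2n)\rfloor$, and let $p$ be the largest even integer not exceeding $nd/16$. Then $m-2n\le nd\le m-1$ and $p\ge m/20\ge n$. Let $Z$ be the $p\times p$ lower shift matrix and
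$$F=(I-Z)^{-\alpha},\tag{12}$$
defined by the binomial series. Take the matrix $V_0\in\mathbb R^{nd\times p}$ of Lemma 4 and the unit vector $u\in\mathbb R^p$ of Lemma 5.

Use $n$ blocks of dimension $d$, and append the remaining $m-nd\ge1$ coordinates to the last block. Define
$$H_0=\begin{pmatrix}\mathbf 1\mathbf 1^\top\otimes I_d&0\\0&0\end{pmatrix},\qquad V=\begin{pmatrix}V_0\\0\\u^\top\end{pmatrix},\qquad H_\epsilon=\big[(H_0+\sqrt\epsilon I)^{-1}+\epsilon^{-1}VV^\top\big]^{-1}.$$
By Lemma 4, $H_0V=0$ and $V^\top M_0V=F$, where $M_0$ is the block lower triangular part of $H_0$, diagonal blocks included.

The matrix $H_\epsilon$ equals $H_0+\sqrt\epsilon I$ on the range of $H_0$ and is at most $\sqrt\epsilon I$ on its kernel. Thus $H_\epsilon\to H_0$ as $\epsilon\downarrow0$, and also $\epsilon H_\epsilon^{-1}\to VV^\top$. All eigenvalues of $F$ equal $1$, so Lemma 3 gives $(1-\rho)/\epsilon\to1$.

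The inverse of $H'_\epsilon$ is the Schur complement of the last diagonal entry in $H_\epsilon^{-1}$. Let $V'$ be $V$ without its last row, and let the columns of $E$ form an orthonormal basis of $u^\perp$. Then
$$\epsilon(H'_\epsilon)^{-1}\to V'(I-uu^\top)V'^\top=(V'E)(V'E)^\top.$$
Lemma 3 now applies with $E^\top FE$ in place of $F$. By Lemma 5, $(1-\rho')/\epsilon$ has a positive limit of at most $C/(np^\alpha)$. For small $\epsilon$, the slowdown is therefore at least $np^\alpha/(2C)\ge nm^\alpha/(40C)$. ∎

## Appendix: proofs and auxiliary results

For $u=(u_1,\dots,u_n)$ and $u'=(u'_1,\dots,u'_n)$ in $(\mathbb C^d)^n$, let
$$\mathcal B(u,u')=\sum_{j\le i}u_i^*u'_j.$$
Call $u$ *closed* if $\sum_iu_i=0$. Put $\zeta=e^{2\pi\mathrm i/n}$ and $c_l=\cot(\pi l/n)$. The first lemma is the classical Fourier argument for the isoperimetric inequality.

**Lemma 1 (Polygons).**

*(a) Write closed $u,u'$ as $u_j=n^{-1/2}\sum_{l=1}^{n-1}\zeta^{jl}\eta_l$ and $u'_j=n^{-1/2}\sum_{l=1}^{n-1}\zeta^{jl}\eta'_l$. Then*
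$$\mathcal B(u,u')=\sum_{l=1}^{n-1}\frac{\eta_l^*\eta'_l}{1-\zeta^{-l}}=\frac12\sum_{l=1}^{n-1}(1-\mathrm ic_l)\,\eta_l^*\eta'_l.$$

*(b) For every $u$, we have $2|\mathrm{Im}\,\mathcal B(u,u)|\le\frac1\pi\big(\sum_i\|u_i\|+\|\sum_iu_i\|\big)^2$.*

*Proof.* For (a), use $\sum_{j\le i}\zeta^{jl}=(\zeta^{il}-1)/(1-\zeta^{-l})$ and the orthogonality of the Fourier modes.

For (b), appending the edge $-\sum_iu_i$ closes the polygon without changing $\mathrm{Im}\,\mathcal B$. Parametrize the closed polygon by $g:[0,1]\to\mathbb C^d$ at constant speed $\ell$, its perimeter, and let $g_l$ be the Fourier coefficients of $g$. Then
$$|\mathrm{Im}\,\mathcal B(u,u)|=\Big|\mathrm{Im}\int_0^1g^*\dot g\,\Big|\le2\pi\sum_l|l|\,\|g_l\|^2\le2\pi\sum_ll^2\|g_l\|^2=\frac{\ell^2}{2\pi}.\qquad∎$$

The next lemma is a sectorial counterpart of the resolvent bound of Davies and Simon [11]. Its proof uses interpolation by a Blaschke product, as in Nikolski [12]. It also uses the theorem of Crouzeix and Palencia [13]: if $\varphi$ is holomorphic near $W(F)$, then $\|\varphi(F)\|\le(1+\sqrt2)\max_{W(F)}|\varphi|$.

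**Lemma 2 (Sectorial matrices).** *If $0\le\alpha<1$, $F\in\mathbb C^{m\times m}$ and $W(F)\subset\Sigma_\alpha$, then $\|F\|\le5(m+1)^\alpha\rho(F)$.*

*Proof.* If $\alpha=0$, then $F$ is Hermitian. Otherwise, after adding an arbitrarily small positive multiple of $I$ and rescaling, we may assume that $W(F)$ lies in the interior of $\Sigma_\alpha$ and that $\rho(F)=1$.

Let $\mu_1,\dots,\mu_m$ be the eigenvalues of $F$, let $w_j=\mu_j^{1/\alpha}$, and set
$$b(w)=\prod_{j=1}^m\frac{w-w_j}{w+\bar w_j},\qquad\varphi(z)=z\big(1-b(z^{1/\alpha})\big).$$
The function $b(z^{1/\alpha})$ is a holomorphic multiple of the characteristic polynomial of $F$. Hence $\varphi(F)=F$.

For $\mathrm{Re}\,w>0$, each factor of $b$ has modulus at most $1$. If also $|w|>1$, each factor differs from $1$ by at most $2/(|w|-1)$. With $s=|z|^{1/\alpha}$, we get $|\varphi(z)|\le2s^\alpha$ for $s\le m+1$, and $|\varphi(z)|\le2ms^\alpha/(s-1)$ for $s\ge m+1$. Both bounds are at most $2(m+1)^\alpha$, and $2(1+\sqrt2)<5$. ∎

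**Lemma 3 (Singular limits).** *Fix a block structure. Let $H_\epsilon\succ0$ satisfy $H_\epsilon\to H_0$ and $\epsilon H_\epsilon^{-1}\to VV^\top$ as $\epsilon\downarrow0$. Let $M_0$ be the block lower triangular part of $H_0$, diagonal blocks included, and suppose that $F=V^\top M_0V$ has a positive definite symmetric part. Then the block Gauss–Seidel matrix $S_\epsilon$ of $H_\epsilon$ satisfies*
$$\frac{1-\rho(S_\epsilon)}\epsilon\to\min\{\mathrm{Re}(1/\mu):\mu\text{ is an eigenvalue of }F\}.$$

*Proof.* We have $\epsilon(I-S_\epsilon)^{-1}=\epsilon H_\epsilon^{-1}M_\epsilon\to VV^\top M_0$, and the nonzero eigenvalues of this limit are the eigenvalues of $F$. The eigenvalues $\lambda$ of $S_\epsilon$ therefore fall into two groups.

In the first group, $\epsilon/(1-\lambda)$ tends to an eigenvalue $\mu$ of $F$, and every such $\mu$ occurs. Then $1-|\lambda|=\epsilon\,\mathrm{Re}(1/\mu)+o(\epsilon)$.

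In the second group, $\epsilon/(1-\lambda)\to0$. Apply (9) to a corresponding eigenvector, for which $\tau=1/(1-|\lambda|^2)$ and $z=(1+\lambda)/(1-\lambda)=o(1/\epsilon)$. This gives $(1-|\lambda|)/\epsilon\to\infty$. ∎

**Lemma 4 (Realization by polygons).** *Let $n\ge3$ and $\alpha=1-2/n$, and let $d,p$ be even with $2\le p\le nd/16$. The matrix $F$ in (12) has a positive definite symmetric part. Moreover, there is a linear map $V_0:\mathbb R^p\to(\mathbb R^d)^n$ with closed values such that $\mathcal B(V_0y,V_0y')=y^\top Fy'$ for all $y,y'\in\mathbb R^p$.*

*Proof.* For $g$ holomorphic in the unit disc and $0<t<1$,
$$y^*g(tZ)y=\frac1{2\pi}\int_0^{2\pi}g(te^{\mathrm is})\Big|\sum_jy_je^{\mathrm ijs}\Big|^2ds.$$
Thus $W(g(Z))$ lies in the closed convex hull of the range of $g$. Since $g(Z)$ is a compression of multiplication by $g$, we also have $\|g(Z)\|\le\sup|g|$.

The function $(1-w)^{-1}$ has real part greater than $\frac12$ in the disc, and $\cos(\alpha\phi)\ge(\cos\phi)^\alpha$ for $|\phi|<\pi/2$. So $(1-w)^{-\alpha}$ lies in $\Sigma_\alpha$ and has real part at least $2^{-\alpha}$. Hence $W(F)\subset\Sigma_\alpha$, and the symmetric part $R$ of $F$ satisfies $R\succeq2^{-\alpha}I$.

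The skew-symmetric matrix $K=R^{-1/2}FR^{-1/2}-I$ has eigenvalues $\pm\mathrm i\kappa_s$, with $\kappa_1\ge\dots\ge\kappa_{p/2}\ge0$. Its real normal form provides real-linear maps $\xi_s:\mathbb R^p\to\mathbb C$ such that
$$y^\top Fy'=\sum_s\mathrm{Re}\big[(1-\mathrm i\kappa_s)\,\overline{\xi_s(y)}\,\xi_s(y')\big].\tag{13}$$

The sector inclusion gives $\kappa_s\le c_1$. For a second bound, write $F=(I-Z)^{-1}(I-Z)^{1-\alpha}$, where $\|(I-Z)^{1-\alpha}\|\le2^{1-\alpha}$. The singular values of $I-Z$ are $2\sin\frac{(2j-1)\pi}{4p+2}$ for $1\le j\le p$. Therefore
$$\kappa_s\le\sigma_{2s}(I+K)\le2\sigma_{2s}\big((I-Z)^{-1}\big)\le\frac{2p+1}{4s-1}\le\frac ps.$$

Assign to $s$ the frequency $l=\lceil2s/d\rceil$. We check that $l<n/2$ and $\kappa_s\le c_l$. This is already known if $l=1$. If $l\ge2$, then $s>ld/4$, so that
$$l<\frac{2p}d\le\frac n8,\qquad\kappa_s<\frac{4p}{ld}\le\frac n{4l}\le c_l.$$

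Choose $t_s\in[0,1]$ with $(2t_s-1)c_l=\kappa_s$. Each frequency is assigned to at most $d/2$ indices. We can therefore define $\eta_l\in\mathbb C^d$ by reserving two entries for each such index $s$, with values $\sqrt{t_s}\,\xi_s(y)$ and $\sqrt{1-t_s}\,\overline{\xi_s(y)}$. All other entries are zero. Set
$$(V_0y)_j=n^{-1/2}\sum_{1\le l<n/2}\big(\zeta^{jl}\eta_l+\zeta^{-jl}\bar\eta_l\big).$$
This polygon is real and closed. By Lemma 1(a), $\mathcal B(V_0y,V_0y')=\sum_{l<n/2}\mathrm{Re}[(1-\mathrm ic_l)\eta_l^*\eta_l']$, which equals (13) by the choice of $t_s$. ∎

**Lemma 5 (Compression to a hyperplane).** *There is an absolute constant $C$ with the following property. Let $p\ge n\ge3$ and $\alpha=1-2/n$, and let $F$ be given by (12). Then there is a unit vector $u\in\mathbb R^p$ such that the compression $E^\top FE$ of $F$ to $u^\perp$ has an eigenvalue $\mu\neq0$ with $\mathrm{Re}(1/\mu)\le C/(np^\alpha)$.*

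*Proof.* Let $v=\mathbf 1/\sqrt p$. For $s\ge0$, the number $\mathbf 1^\top(I-Z)^{-s}\mathbf 1$ is the coefficient of $w^{p-1}$ in $(1-w)^{-s-2}$. Hence
$$v^\top(I-Z)^{-s}v=p^s\gamma(s),\qquad\gamma(s)=\prod_{j=2}^p\Big(1+\frac sj\Big)\Big(1-\frac1j\Big)^s.$$
The logarithmic derivative of the $j$th factor lies in $[-(s+1)/(j(j-1)),\,0]$. So every factor is at most $1$, and $0\le-\gamma'(s)\le(s+1)\gamma(s)$.

Suppose first that $n\ge100$. Keeping only the factors with $j\le100$ gives $\gamma(s)\le(1+s)^{99}100^{-s}$. Since $\alpha\ge\frac12$, the mean value theorem yields
$$|\gamma(k\alpha)-\gamma(k)|\le\frac2n(1+k)^{101}10^{-k},\qquad k=0,1,2,\dots$$
Moreover, $\sum_k\gamma(k)w^k=((1-w/p)^{-p}-1)/w$ for $|w|<p$. As $p\ge n$, it follows that, uniformly for $|w|\le8$,
$$\Phi(w):=v^\top(I-wp^{-\alpha}F)^{-1}v=\sum_{k\ge0}\gamma(k\alpha)w^k=\frac{e^w-1}w+O(1/n),$$
with an absolute implied constant.

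The function $(e^w-1)/w$ has a simple zero at $2\pi\mathrm i$. By Rouché's theorem, there are absolute constants $n_0\ge100$ and $C_0$ such that, for $n\ge n_0$, $\Phi$ has a zero $w_0\neq0$ with $|w_0|\le8$ and $|w_0-2\pi\mathrm i|\le C_0/n$.

Take $u=v$ and $\beta=w_0p^{-\alpha}$. The nonzero vector $y=(I-\beta F)^{-1}u$ is orthogonal to $u$ and satisfies $y-\beta Fy=u$. Thus $E^\top y$ is an eigenvector of $E^\top FE$ with eigenvalue $1/\beta$, and $\mathrm{Re}\,\beta\le C_0/(np^\alpha)$.

For $3\le n<n_0$, let $\mu=v^\top Fv\ge p^\alpha\gamma(1)\ge p^\alpha/2$. The entries of $Fv$ are strictly increasing, so $Fv-\mu v\ne0$. Let $u$ be this vector, normalized. Then $v\perp u$, and $E^\top v$ is an eigenvector of $E^\top FE$ with eigenvalue $\mu$. The lemma holds with $C=\max(C_0,2n_0)$. ∎
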